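# The exact rate of the fully corrective von Neumann algorithm in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang strengthened the von Neumann algorithm for conic systems by projecting onto the convex hull of all points found so far. When the origin is a boundary point of a planar convex set, he proved linear convergence with rate $1/\sqrt2$. We determine the worst case exactly. After $k\ge3$ iterations, the residual is at most $1/(1+(2\cos\frac{\pi}{k})^k)$ times the width of the set in the direction of the residual, and this constant is optimal for every $k$. The optimal asymptotic rate is $1/2$. We also find the optimal rate for every order of flatness $p$ of the boundary at the origin. It equals $2^{-4/3}$ for $p=2$, and its formula changes at $p\approx5.54$.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, let $K\subset\mathbb R^n$ be a closed convex cone with interior, and let $\bar u$ be an interior point of the dual cone $K^*$. Exactly one of the systems
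$$A^Ty\in\operatorname{int}(K^*)\tag{1.1a}$$
and
$$Ax=0,\quad \bar u^Tx=1,\quad x\in K\tag{1.1b}$$
has a solution. The second is solvable precisely when the origin belongs to the compact convex set
$$S:=\{Ax:\bar u^Tx=1,\ x\in K\}.$$

Given an iterate $y\in S$, the von Neumann algorithm finds a minimizer $s$ of $y^Ts$ over $S$ and moves to the point of least norm in $[y,s]$. When $0\in S$, its residual after $k$ iterations is $O(1/\sqrt k)$ [Dan92, EF00]. The convergence is linear when $0\in\operatorname{int}(S)$ [EF00], but it can be sublinear when $S$ is a ball with $0$ on its boundary [H+26].

Projecting onto the hull of all the minimizers found so far gives the fully corrective method, which goes back to Holloway [Hol74]. On polytopes, this method and the method with away steps converge linearly [LJ15, PRS16]. Those rates depend on the facial structure and give no bound for a general convex set. Bounds independent of the dimension are sublinear even for strongly convex sets [Opt26, Section 6].

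Pang [Pan14, Theorem 3.6] proved that no assumption on the shape of $S$ is needed when $m=2$. If the origin and the starting point lie on $\partial S$, then the fully corrective iterates satisfy $\|y_k\|=O(2^{-k/2})$, with a constant depending on the run. He also proved finite termination when $0\in\operatorname{int}(S)$ [Pan14, Theorem 3.3].

In the plane, the method follows one branch of the chord algorithm for approximating convex curves, which was analyzed by Rote [Rot92] and by Daskalakis, Diakonikolas and Yannakakis [DDY16]. We borrow from that literature the enclosure of an arc in nested triangles whose areas fall by a factor of at least $4$ per step. Once a right or obtuse enclosing triangle is available, this area estimate already gives an upper bound $O(2^{-k})$, and we do not claim it as new. It does not identify the worst case, or say whether the rate $1/2$ can occur.

### 1.1. Contributions of this paper

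As in [Pan14, Theorem 3.6], we take $m=2$, and we start on $\partial S$ unless stated otherwise. Let $D$ be the diameter of $S$, and let $W_k$ be its width in the direction of $y_k$.

Our main result (Theorems 3.1 and 3.5) is that for every $k\ge3$,
$$\sup\frac{\|y_k\|}{W_k}=\frac1{1+(2\cos\frac\pi k)^k},$$
where the supremum is over all runs with $0\in\partial S$ and $y_k\neq0$. For $k=3,4,6$ the values are $1/2$, $1/5$ and $1/28$. In particular, $\|y_k\|\le4D\,2^{-k}$ from the first iteration on. When $\delta=d(0,\partial S)>0$, the worst-case number of iterations needed to decide (1.1) is $\log_2(D/\delta)+O(1)$.

Theorem 4.2 shows that every single run satisfies $\|y_k\|=o(2^{-k})$, and that this cannot be improved. Theorem 4.3 gives the optimal rate for each order of flatness of $\partial S$ at the origin.

Proposition 4.5 treats interior starting points. The asymptotic rates are unchanged, but the best bound that is uniform over instances has order $D\,2^{-k/2}$.

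The upper bounds hold for every choice among tied minimizers. The examples for the lower bounds have no ties.

### 1.2. Notation

We write $\operatorname{conv}$, $\operatorname{aff}$, $\operatorname{int}$ and $\partial$ for convex hull, affine hull, interior and boundary. Closed and open segments are $[a,b]$ and $(a,b)$. The Euclidean norm is $\|\cdot\|$, and $d$ is the Euclidean distance. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants independent of the iteration number.

## 2. Algorithm

The following is [Pan14, Algorithm 3.4], with the stopping test of [Pan14, Algorithm 2.1].

**Algorithm 2.1.** (Fully corrective von Neumann algorithm) The input is a compact convex set $S\subset\mathbb R^2$.

01 Choose $y_0=s_0\in\partial S$.

02 For $k=0,1,2,\dots$

03 &emsp; If $y_k=0$, stop.

04 &emsp; Let $s_{k+1}$ minimize $y_k^Ts$ over $s\in S$. If $y_k^Ts_{k+1}>0$, stop.

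05 &emsp; Let $y_{k+1}$ be the point of least norm in $\operatorname{conv}(C_{k+1})$, where $C_{k+1}=\{s_0,\dots,s_{k+1}\}$.

A stop in line 3 solves (1.1b), and a stop in line 4 solves (1.1a). We call iteration $k$ *complete* if it reaches line 5. For a complete iteration, put $u_k=y_k/\|y_k\|$ and define the gap, the width and the cap by
$$g_k=\|y_k\|-u_k^Ts_{k+1},\qquad W_k=\max_{s,s'\in S}u_k^T(s-s'),\qquad S_k=\{s\in S:u_k^Ts\le\|y_k\|\}.$$
Then $0<\|y_k\|\le g_k\le W_k\le D$. The optimality of $y_k$ says that
$$u_k^Ts\ge\|y_k\|\quad\text{for all }s\in\operatorname{conv}(C_k).\tag{2.1}$$

For $0\in\partial S$, the chord update in the next lemma is [Pan14, Theorem 3.5]. We give a proof that covers every position of the origin.

**Lemma 2.2.** (Chords) Every nonzero $y_k$ with $k\ge1$ lies in a segment $(a_k,b_k)$ with ends in $C_k$. We call $[a_k,b_k]$ the $k$th chord. The first chord is $[s_0,s_1]$. If iteration $k\ge1$ is complete, then the following hold.

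1. $\operatorname{conv}(C_{k+1})=\operatorname{conv}(C_k)\cup\operatorname{conv}\{a_k,b_k,s_{k+1}\}$. If $k\ge2$, then $S\cap\operatorname{aff}\{a_k,b_k\}=[a_k,b_k]$.
2. If $y_{k+1}\ne0$, the next chord is $[a_k,s_{k+1}]$ or $[s_{k+1},b_k]$. Its line strictly separates $0$ from the discarded end.
3. If iteration $k+1$ is also complete, then $S_{k+1}\subset S_k$.

*Proof.* Since $s_0^Ts_1\le0$, (2.1) shows that a nonzero $y_1$ is neither $s_0$ nor $s_1$. Now let the $k$th chord be $[a,b]$, and put $c=s_{k+1}$. By (2.1), the line of the chord is $\{s:u_k^Ts=\|y_k\|\}$. The point $c$ is off this line.

If $k\ge2$, then $C_k$ is not collinear, so $S$ has points strictly on both sides of the line. The line therefore meets $\operatorname{int}(S)$. As $a,b\in\partial S$, it meets $S$ exactly in $[a,b]$. Hence every segment from $\operatorname{conv}(C_k)$ to $c$ meets $[a,b]$, which is also true for $k=1$. This proves (1).

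We have $y_k^T(c-y_k)<0$, so $\|y_{k+1}\|<\|y_k\|$. Thus $y_{k+1}\in\operatorname{conv}\{a,b,c\}\setminus[a,b]$. A nonzero $y_{k+1}$ cannot be interior to this triangle. It cannot equal $c$, since $y_{k+1}^Ty_k>0\ge c^Ty_k$. So it lies in $(a,c)$ or $(c,b)$, and (2) follows from (2.1).

For (3), suppose that the new chord is $[a,c]$. Take $s\in S$ with $u_{k+1}^Ts<\|y_{k+1}\|$. Then $s-a=\xi(b-a)+\eta(c-a)$ with $\xi<0$. If $\eta<0$, then $a\in\operatorname{int}\operatorname{conv}\{s,b,c\}$, contrary to $a\in\partial S$. So $\eta\ge0$, which gives $s\in S_k$. Such points $s$ are dense in $S_{k+1}$, because $s_{k+2}$ is one of them. ∎

A nondegenerate triangle with base $[a,b]$ and apex $t$ has *legs* $P=t-a$ and $Q=b-t$. Given $\lambda,\nu>0$ with $\lambda+\nu\le1$, a *step* replaces it by a subtriangle in one of two ways:
$$\begin{aligned}
\text{(L)}\quad&a'=a,&P'&=\lambda P,&Q'&=\nu(P+Q);\\
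\text{(R)}\quad&b'=b,&Q'&=\lambda Q,&P'&=\nu(P+Q).
\end{aligned}$$

**Lemma 2.3.** (Enclosing triangles) Suppose iteration $k\ge3$ is complete. There are triangles $T_i\supset S_i$, for $3\le i\le k$, with bases $[a_i,b_i]$, such that each arises from the preceding one by a step. Each leg of $T_3$ is a difference of two points of $\operatorname{conv}(C_3)$.

*Proof.* Write $\{s_0,s_1\}=\{o,e\}$, where $o$ is an end of the second chord. Take affine coordinates with $o=(0,0)$, $e=(1,0)$ and $s_2=(0,1)$. On $S$, the point $s_2$ maximizes the second coordinate and $s_3$ minimizes the first. By Lemma 2.2, $s_3=(-X,Y)$ with $X>0$ and $0\le Y\le1$, and
$$S_3\subset S_2\subset[-X,0]\times[0,1].$$
If the third chord has ends $o,s_3$, it cuts from this rectangle a triangle containing $S_3$ with apex $(-X,0)$. If its ends are $s_3,s_2$, the apex is $(-X,1)$. The triangle is nondegenerate because it contains $s_4$. In both cases, each leg is a difference of two of the points $o$, $s_2$, $s_3$ and $(0,Y)$.

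Suppose $T_i$ has been constructed. Write points as $a_i+\xi P_i+\eta(P_i+Q_i)$, and let $s_{i+1}\in T_i$ have coordinates $(\lambda,\nu)$. Then $\lambda>0$, $\nu\ge0$ and $\lambda+\nu\le1$. By symmetry, assume that the next chord is $[a_i,s_{i+1}]$. Every point of $S_{i+1}$ satisfies
$$\eta\ge0,\qquad \xi\le\lambda,\qquad \lambda\eta\le\nu\xi.$$
These follow, in order, from $S_{i+1}\subset T_i$, the optimality of $s_{i+1}$, and Lemma 2.2(2). Since $s_{i+2}$ is off the line of the new chord, $\nu>0$. The three inequalities describe the triangle given by (L). ∎

**Remark 2.4.** (Restarting) Let $s_0\in S$ be arbitrary. Suppose that $C_j$ is not collinear, and that $0\ne y_j\in(a,b)$ with $a,b\in C_j\cap\partial S$. Then the two proofs above apply with $[a,b]$ as the first chord and iteration $j$ in the role of iteration $1$. The same is true of the upper bounds derived from these lemmas below.

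## 3. Analysis of Algorithm 2.1

For $k\ge3$, let $\kappa_k=(2\cos\frac\pi k)^k$.

**Theorem 3.1.** (Bound after $k$ iterations) If iteration $k\ge3$ of Algorithm 2.1 is complete, then
$$\|y_k\|\le g_k\le\frac{W_k}{1+\kappa_k}.$$

The proof reduces to a scalar recurrence. The inequality (3.1) below resembles Radzik's inequality for Newton's method [Rad92], but here the two ratios are coupled.

**Lemma 3.2.** (An extremal recurrence) Let $k\ge3$. Suppose $x_k=M_k>0$, and suppose that for $3\le i<k$ we have $0<x_i<M_i$ and
$$\frac{x_{i+1}}{x_i}+\frac{M_{i+1}}{M_i-x_i}\le1.\tag{3.1}$$
Then $M_k\le M_3/\kappa_k$.

*Proof.* Put
$$r=\frac1{2\cos(\pi/k)},\qquad\sigma_j=\frac{\sin(j\pi/k)}{\sin(\pi/k)}.$$
Then $r(\sigma_{j-1}+\sigma_{j+1})=\sigma_j$ and $\sigma_j^2-\sigma_{j-1}\sigma_{j+1}=1$. Also $\sigma_1=\sigma_{k-1}=1$ and $\sigma_2=\sigma_{k-2}=1/r$. For $3\le i\le k$, define the positive numbers
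$$\bar x_i=\frac{r^i}{\sigma_{i-2}},\qquad\bar M_i=\frac{r^i\sigma_{i-1}^2}{\sigma_{i-2}},\qquad z_i=\frac{r\sigma_{i-1}}{\sigma_{i-2}}.$$
We have $z_3=1$, $\bar M_3=r$ and $\bar x_k=\bar M_k=r^{k+1}$. For $i<k$, the identities give $\bar M_i-\bar x_i=r^i\sigma_i>0$ and
$$\frac{\bar x_{i+1}}{\bar x_i}=1-z_{i+1},\qquad\frac{\bar M_{i+1}}{\bar M_i-\bar x_i}=z_{i+1},\qquad\frac{\bar M_i-\bar x_i}{\bar M_i}=\frac{z_{i+1}}{z_i}.\tag{3.2}$$

We compare the given sequences with these. Let
$$\xi_i=\log\frac{x_i}{\bar x_i},\qquad\mu_i=\log\frac{M_i}{\bar M_i},\qquad\eta_i=\log\frac{M_i-x_i}{\bar M_i-\bar x_i},$$
where $\eta_i$ is defined only for $i<k$. By (3.2), the inequality (3.1) and the identity $M_i=x_i+(M_i-x_i)$ become
$$(1-z_{i+1})e^{\xi_{i+1}-\xi_i}+z_{i+1}e^{\mu_{i+1}-\eta_i}\le1,\qquad
e^{\mu_i}=\Big(1-\frac{z_{i+1}}{z_i}\Big)e^{\xi_i}+\frac{z_{i+1}}{z_i}e^{\eta_i}.$$
Applying the convexity of the exponential to each gives
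$$(1-z_{i+1})\xi_{i+1}+z_{i+1}\mu_{i+1}\le(1-z_{i+1})\xi_i+z_{i+1}\eta_i\le(1-z_i)\xi_i+z_i\mu_i.$$
Since $z_3=1$ and $\xi_k=\mu_k$, we obtain $\mu_k\le\mu_3$. That is, $M_k/M_3\le r^k$. ∎

*Proof of Theorem 3.1.* We measure all the triangles of Lemma 2.3 in the final direction $u_k$. Let
$$\alpha_i=-u_k^TP_i,\qquad\beta_i=u_k^TQ_i\qquad(3\le i\le k).$$
Both $\alpha_k$ and $\beta_k$ equal the height of $T_k$. This is at least $g_k$, because $s_{k+1}\in T_k$.

A step (L) gives $\alpha_{i+1}=\lambda_i\alpha_i$ and $\beta_{i+1}=\nu_i(\beta_i-\alpha_i)$. A step (R) gives the same formulas with $\alpha$ and $\beta$ exchanged. By backward induction, all $\alpha_i,\beta_i$ are positive, and $\alpha_i\ne\beta_i$ for $i<k$. Put $m_i=\min(\alpha_i,\beta_i)$ and $M_i=\max(\alpha_i,\beta_i)$. For either type of step,
$$\{m_{i+1},M_{i+1}\}=\{\lambda_im_i,\ \nu_i(M_i-m_i)\}.$$

Let $x_i=\min(m_i,M_i-m_i)$ for $i<k$, and let $x_k=m_k=M_k$. Then $\lambda_i+\nu_i$ is a sum of two fractions with numerators $m_{i+1}\le M_{i+1}$ and denominators $x_i\le M_i-x_i$, paired in some order. By the rearrangement inequality,
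$$1\ge\lambda_i+\nu_i\ge\frac{m_{i+1}}{x_i}+\frac{M_{i+1}}{M_i-x_i}.$$
As $m_{i+1}\ge x_{i+1}$, Lemma 3.2 applies and gives $\kappa_kg_k\le M_3$.

By (2.1), the width of $\operatorname{conv}(C_k)$ in the direction $u_k$ is at most $W_k-g_k$. The last assertion of Lemma 2.3 therefore gives $M_3\le W_k-g_k$, and the theorem follows. ∎

**Corollary 3.3.** (Uniform rate and termination) Every complete iteration satisfies $\|y_k\|\le g_k\le4D\,2^{-k}$. If $\delta=d(0,\partial S)>0$, then no iteration with $k>\log_2(D/\delta)+2$ is complete.

*Proof.* For $k\le2$, use $g_k\le D$. For $k=3$, use $\kappa_3=1$. The concavity of $\log\cos$ shows that $\cos^k(\pi/k)$ increases with $k$, so $\kappa_k\ge2^k/4$ for $k\ge4$.

If $0\notin S$, then $g_k\ge\|y_k\|\ge\delta$. If $0\in\operatorname{int}(S)$, then $g_k\ge-u_k^Ts_{k+1}\ge\delta$. This gives the second assertion. ∎

### 3.1. Sharpness

Call a step *strict* if $\lambda+\nu<1$. The new base vertex of a strict step is interior to the old triangle. We can make any step strict by *damping* it, that is, by multiplying $\lambda$ and $\nu$ by a common factor in $(0,1)$. Damping multiplies all later legs by the same factor.

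A *standard chain* is a sequence of triangles $T_1,T_2,\dots$ generated by strict steps from the legs $P_1=(1,-1)$ and $Q_1=(1,1)$.

**Lemma 3.4.** (Prescribing a run)

1. Suppose the $i$th chord is the base of a triangle $T$. Let $T'$ arise from $T$ by a strict step with new base vertex $c$, and let $0\in\operatorname{int}(T')$. Suppose $S$ is the convex hull of $C_i$, $c$ and a compact subset of $\operatorname{int}(T')$. Then $c$ is the unique minimizer in iteration $i$, this iteration is complete, and the next chord is the base of $T'$.
2. Take a standard chain that is finite or shrinks to $0$. Suppose that $0$ and a compact, possibly empty, set $Z$ lie in the interior of all its triangles. Let $S$ be the closed convex hull of $Z$ and all the base vertices. Then the run from $s_0=a_1$ has the base of each $T_i$ as its $i$th chord.

*Proof.* (1) Assume the step is (L), and use the coordinates $(\xi,\eta)$ from the proof of Lemma 2.3. Iteration $i$ maximizes $\xi$. We have $\xi\le0$ on $C_i$, $\xi<\lambda$ on $\operatorname{int}(T')$, and $\xi=\lambda$ at $c$. So $s_{i+1}=c$, and the iteration is complete.

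The origin is outside $\operatorname{conv}\{a,b,c\}$, so $y_{i+1}\ne0$ by Lemma 2.2(1). All of $T'$ lies on the same side of $\operatorname{aff}\{c,b\}$ as $a$. By Lemma 2.2(2), the next chord is $[a,c]$.

(2) The vector $-a_1$ is a positive combination of the orthogonal vectors $P_1,Q_1$. Thus $a_1^TP_1<0$ and $a_1^TQ_1<0$. So $b_1$ uniquely minimizes $a_1^Ts$ over $T_1$, and the minimum is negative. The first chord is $[a_1,b_1]$, and we apply (1) repeatedly. ∎

The sequences in (3.2) tell us which steps to use. For $n\ge0$, take $k=n+3$ in the proof of Lemma 3.2. An *L-block of length $n$* consists of the $n$ steps (L) with $\nu=z_4,\dots,z_k$ and $\lambda=1-\nu$. It acts on the legs by
$$(P,Q)\mapsto\gamma_n\,(P,\ \chi_nP+Q),\qquad\gamma_n=r^{n+1},\quad\chi_n=r^{-2}-1.\tag{3.3}$$

To see this, note that $\prod z_i$ and $\prod(1-z_i)$, over $4\le i\le k$, both telescope to $r^{k-2}$. This gives (3.3) apart from the value of $\chi_n$. By (3.2), the linear functional with values $-r^3$ and $r$ on $P$ and $Q$ has value $r^{k+1}$ on the final second leg. Hence $r^{k-2}(r-\chi_nr^3)=r^{k+1}$, which determines $\chi_n$. We also have
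$$0\le\chi_n<3,\qquad2^{-n-1}\le\gamma_n\le2^{1-n}.\tag{3.4}$$
An *R-block* is defined symmetrically.

**Theorem 3.5.** (Sharpness for every $k$) Let $k\ge3$.

1. There are polygons with $0\in\partial S$ for which $\|y_k\|/W_k$ is arbitrarily close to $1/(1+\kappa_k)$.
2. There is a polygon with $0\in\partial S$ and $\|y_k\|\ge D\,2^{-k}/6$.
3. There are instances with $0\in\operatorname{int}(S)$, and instances with $0\notin S$, for which $\delta\gtrsim D\,2^{-k}$ and iteration $k-1$ is complete.

*Proof.* (1) We first work in affine coordinates. Take a small $\epsilon>0$ and put
$$s_0=(1,0),\quad s_1=(0,0),\quad s_2=(0,1+\epsilon),\quad s_3=(-1,1).$$
Let $T_3$ have $a_3=s_1$, $b_3=s_3$ and apex $(-1,0)$. Apply a slightly damped L-block of length $k-3$ to get $T_4,\dots,T_k$, with new base vertices $s_4,\dots,s_k$. Choose $z=(-\xi,\eta)\in\operatorname{int}(T_k)$ near the apex, and let $S=\operatorname{conv}\{s_0,\dots,s_k,z\}$. The point $z$ will be the origin. Clearly $s_0\in\partial S$.

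Choose $\tau$ with $\eta/(1+\xi)<\tau<\eta/\xi$, and let $h(x)=\tau x_1+x_2$. Then
$$h(s_1)=0<h(z)<h(s_0),\qquad h(s_2)>0.$$
For $i\ge3$, the point $z$ is a positive combination of $s_i$ and the apex of $T_i$, and $h$ is negative at that apex. So $h(s_i)>0$, and $s_1$ uniquely minimizes $h$ on $S$.

Now move $z$ to the origin, and apply a linear map that makes $s_0-z$ and a nonzero vector of $\ker h$ orthonormal. Since $h(s_0-z)>0$, iteration $0$ minimizes $h$ and returns $s_1$. We continue to describe points by their old coordinates.

Iteration $1$ maximizes $x_2$ and returns $s_2$. By Lemma 2.2(2), the second chord has ends $s_1,s_2$. Iteration $2$ minimizes $x_1$ and returns $s_3$, and the third chord is likewise $[s_1,s_3]$. By Lemma 3.4(1), the $k$th chord is $[s_1,s_k]$. Iteration $k$ returns $z$, so $z\in\partial S$.

By (3.3), the functional $\ell(x)=x_1+r^{-2}x_2$ vanishes on the $k$th chord. Its minimum on $S$ is $\ell(z)$, and its maximum is $\ell(s_2)=(1+\epsilon)r^{-2}$. Therefore
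$$\frac{\|y_k\|}{W_k}=\frac{|\ell(z)|}{|\ell(z)|+(1+\epsilon)r^{-2}}.$$
Let $\epsilon$ tend to $0$, the damping factors to $1$, and $z$ to the apex. Then $|\ell(z)|\to r^{k-2}$, and the ratio tends to $1/(1+r^{-k})$.

(2) Take the standard chain given by a slightly damped L-block of length $k-1$. Here $D=2$. By (3.3) and (3.4), the height of $T_k$ exceeds $2^{-k}\sqrt{2/17}>D\,2^{-k}/6$. Put the origin in $\operatorname{int}(T_k)$ near its apex, and use Lemma 3.4(2) with $Z=\{0\}$. The origin is on $\partial S$, since it is the minimizer in iteration $k$.

(3) The same triangle $T_k$ has inradius $\asymp2^{-k}$. Put the origin at its incenter. For the first kind of instance, let $Z$ be the disc about $0$ of half the inradius. For the second, let $Z$ be empty. ∎

## 4. More on Algorithm 2.1

The examples of Theorem 3.5 depend on $k$. We now fix an infinite run and study its asymptotic behavior. By Corollary 3.3, such a run has $0\in\partial S$.

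The first triangle is $T_3$ for a general run and $T_1$ for a standard chain. Let $|\cdot|$ be the $\ell_1$ norm in the basis formed by its legs. All later legs lie in the cone generated by this basis, and $|\cdot|$ is linear on that cone. Define
$$w_k=|P_k|+|Q_k|,\qquad\Delta_k=|\det(P_k,Q_k)|,\qquad\theta_k=\frac{\Delta_k}{|P_k|\,|Q_k|}.$$
The sequence $w_k$ is nonincreasing, and $w_k\asymp\|b_k-a_k\|\asymp\operatorname{diam}(T_k)$. The height of $T_k$ is $\asymp\Delta_k/w_k$, and $\Delta_{k+1}=\lambda_k\nu_k\Delta_k$. Hence
$$\|y_k\|\lesssim\Delta_k/w_k,\qquad\Delta_k\lesssim4^{-k}.\tag{4.1}$$
The second inequality is the area estimate mentioned in the introduction.

Call $k$ a *switch* if steps $k$ and $k+1$ have different types.

**Lemma 4.1.** (Infinite chains) Suppose a standard chain has infinitely many switches and $w_k\to0$. After a translation, its bases are the chords of an infinite run. At each switch $k$, the barycentric weight of the apex of $T_k$ in the origin is at least $\lambda_k\lambda_{k+1}$. In particular,
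$$\|y_k\|\gtrsim\lambda_k\lambda_{k+1}\Delta_k/w_k\quad\text{at each switch }k.$$

*Proof.* Let $k$ be a switch. The formulas (L) and (R) show that the vertices of $T_{k+2}$ are interior to $T_k$. Their apex weights in $T_k$ are $\lambda_k$, $\lambda_k$ and $\lambda_k(1-\nu_{k+1})\ge\lambda_k\lambda_{k+1}$. So the common point of the triangles is interior to all of them. Move it to the origin and apply Lemma 3.4(2). ∎

In the infinite examples below we specify steps with $\lambda+\nu=1$, and then damp step $k$ by $1-2^{-k}$. The product of these factors is positive, so damping changes each estimate by at most a constant factor.

**Theorem 4.2.** (The optimal rate is $1/2$) Every infinite run satisfies
$$\sum_k4^k\|y_k\|^2<\infty,$$
and hence $\|y_k\|=o(2^{-k})$. Conversely, the following hold.

1. There is an infinite run with $\|y_k\|\ge2^{-k-O(\sqrt k)}$. For this run, $\|y_k\|^{1/k}\to1/2$.
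2. For each positive sequence $\epsilon_k\to0$, there is a run with $\|y_k\|\ge\epsilon_k2^{-k}$ for infinitely many $k$.

*Proof.* A step (L) gives $\theta_{k+1}=\theta_k|Q_k|/w_k$, so
$$\theta_k-\theta_{k+1}=\frac{\Delta_k}{|Q_k|\,w_k}\ge\frac{\Delta_k}{w_k^2}.$$
The same lower bound holds for (R). By (4.1), $4^k\|y_k\|^2\lesssim\theta_k-\theta_{k+1}$, and the series converges.

For the examples, build a standard chain in rounds. Round $j$ starts at the index $k_j$. It consists of the steps (L), (R) with $\lambda=\nu=1/2$, followed by an L-block of length $n_j$, where $n_j\to\infty$.

By (3.3) and (3.4), round $j$ multiplies $\Delta$ by at least $4^{-n_j-3}$, and $w$ by at most $2^{3-n_j}$. Thus $w_k\to0$, and each round multiplies $2^k\Delta_k/w_k$ by at least $2^{-7}$. Every $k_j$ is a switch, so Lemma 4.1 gives
$$\|y_{k_j}\|\gtrsim2^{-k_j-7j}.$$
For (1), take $n_j=j$. Then $k_j\sim j^2/2$ and $k_{j+1}-k_j=j+2$, and the monotonicity of $\|y_k\|$ covers the other indices. For (2), choose the $n_j$ so large that $\epsilon_{k_j}\le2^{-8j}$ for $j\ge2$. ∎

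### 4.1. When $\partial S$ is flat at $0$

For $p\ge1$, say that $S$ is *flat of order $p$* at $0\in\partial S$ if some supporting line $H$ at $0$ satisfies $d(s,H)=O(\|s\|^p)$ for $s\in\partial S$. Only points near $0$ matter in this condition. It always holds for $p=1$.

Let $\varphi=(1+\sqrt5)/2$, and define
$$p_*=\frac{\log4}{\log(2/\varphi)}-1\approx5.54,\qquad\psi(U)=\frac{1-U}{1-U+U^2}.$$
The function $\psi$ decreases from $1$ to $0$ on $[0,1]$. So for $p>1$, the equation $\psi(U)^{p-1}=U$ has a unique solution $U_p\in(0,1)$. Put
$$\rho(p)=\begin{cases}4^{-p/(p+1)}&\text{if }1\le p\le p_*,\\ \psi(U_p)^p&\text{if }p\ge p_*.\end{cases}$$

We will use the identity
$$U\psi(U)^2=\Lambda(U)\,(1-\Lambda(U)),\qquad\text{where }\Lambda(U)=\frac U{1-U+U^2}.\tag{4.2}$$
The function $\Lambda$ increases on $[0,1]$. At $U=\varphi^{-2}$ we have $\Lambda=1/2$ and $\psi=\varphi/2$. It follows that $U\psi(U)^2$ increases on $[0,\varphi^{-2}]$. It also follows that $U_{p_*}=\varphi^{-2}$, that the two formulas for $\rho$ agree at $p_*$, and that $U_p\le\varphi^{-2}$ for $p\ge p_*$.

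**Theorem 4.3.** (The optimal rate for each order of flatness) Let $p>1$. If $S$ is flat of order $p$ at $0$, then every infinite run satisfies $\|y_k\|\lesssim\rho(p)^k$. There is a set that is flat of order $p$ at $0$ and has a run with $\|y_k\|\asymp\rho(p)^k$.

*Proof.* Claims 1 and 2 give the upper bound. Claims 3 and 4 give the example.

**Claim 1: $\|y_k\|\lesssim w_k^p$ and $\|y_k\|\lesssim\Delta_k^{p/(p+1)}$.**

Since $0\in T_k$, we have $\|a_k\|,\|b_k\|\lesssim w_k$. By flatness, every point of the $k$th chord is within distance $O(w_k^p)$ of $H$. Fix $x\in C_2\setminus H$, which exists because $C_2$ is not collinear. By (2.1) and Lemma 2.2(1), some point $\tau_kx$ with $0<\tau_k\le1$ lies on that chord. Then $\tau_kd(x,H)\lesssim w_k^p$, so $\|y_k\|\le\tau_k\|x\|\lesssim w_k^p$. Together with (4.1), this gives $\|y_k\|^{1+1/p}\lesssim\Delta_k$.

Claim 1 and (4.1) prove the upper bound for $p\le p_*$.

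**Claim 2: For each $k=n+3>3$, there is $U\in(0,1/2]$ such that $w_k\lesssim\psi(U)^n$ and $\Delta_k\lesssim(U\psi(U)^2)^n$.**

Let $l_i=\min(\lambda_i,\nu_i)\le1/2$ and $\mu_i=\max(|P_i|,|Q_i|)$. Either type of step gives
$$w_{i+1}\le l_i\mu_i+(1-l_i)w_i,\qquad\mu_{i+1}\le(1-l_i)w_i,\qquad\Delta_{i+1}\le l_i(1-l_i)\Delta_i.$$
Define $\hat w_i,\hat\mu_i$ by equality in the first two relations, starting from $\hat w_3=2$ and $\hat\mu_3=1$. Then $w_i\le\hat w_i$. The numbers $V_i=1-\hat\mu_i/\hat w_i$ lie in $(0,1/2]$ and satisfy $V_{i+1}\hat w_{i+1}=l_i\hat\mu_i$. Therefore
$$\frac{\hat w_i}{\hat w_{i+1}}=1+\frac{V_iV_{i+1}}{1-V_i},\qquad l_i(1-l_i)=V_{i+1}\frac{\hat w_{i+1}\hat\mu_{i+1}}{\hat w_i\hat\mu_i}.\tag{4.3}$$

Let $U$ be the geometric mean of $V_4,\dots,V_k$. The second identity in (4.3) telescopes to give $\Delta_k\lesssim U^n\hat w_k^2$. The first gives
$$\log\frac{\hat w_3}{\hat w_k}=\sum_{i=3}^{k-1}F(\log V_i,\log V_{i+1}),\qquad F(\xi,\eta)=\log\Big(1+\sum_{j\ge1}e^{j\xi+\eta}\Big).$$
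For $\xi<0$, the function $F$ is jointly convex and increasing in $\xi$. Replacing $V_3=1/2$ by $V_k$ thus does not increase the sum. After this replacement, both arguments have mean $\log U$. By Jensen's inequality, the sum is at least
$$nF(\log U,\log U)=-n\log\psi(U).$$
So $\hat w_k\le2\psi(U)^n$, which proves the claim.

Now let $p\ge p_*$. If $U\ge U_p$, then $w_k^p\lesssim\rho(p)^n$. If $U\le U_p$, then $U\psi(U)^2\le U_p\psi(U_p)^2=\psi(U_p)^{p+1}$, so $\Delta_k^{p/(p+1)}\lesssim\rho(p)^n$. In both cases, Claim 1 gives the upper bound.

**Claim 3: Let $\omega=\rho(p)^{1/p}$. There is a standard chain with $w_k\asymp\omega^k$ and $\Delta_k\asymp\omega^{(p+1)k}$, whose switches have bounded gaps, and whose parameters $\lambda_k,\nu_k$ are bounded away from $0$.**

If $p\ge p_*$, alternate (L) and (R) with $\lambda=\Lambda(U_p)$ and $\nu=1-\lambda$. Then
$$w_{k+1}=\nu w_k+\lambda\nu w_{k-1}.$$
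Here $\nu=(1-U_p)\omega$, and $\lambda\nu=U_p\omega^2=\omega^{p+1}$ by (4.2). So $\omega^k$ solves this recurrence. Its coefficients are positive, and both estimates follow.

If $1<p<p_*$, take $\lambda=\nu=1/2$ throughout. Then $\Delta_k\asymp4^{-k}=\omega^{(p+1)k}$. Since $1<2\omega<\varphi$, there is an even $N$ with
$$2N\le(2\omega)^N\le\varphi^{N-1}.$$
Consider two words of $N$ steps. The word $\mathrm L^{N-1}\mathrm R$ multiplies $2^kw_k$ by a factor in $[1,2N]$. During the word $(\mathrm{LR})^{N/2}$, the numbers $2^kw_k$ obey the Fibonacci recurrence after the first step. This word therefore multiplies $2^kw_k$ by a factor in $[\varphi^{N-1},2^N]$.

Concatenate these words, choosing the first when $w_k\ge\omega^k$ and the second otherwise. Then $w_k/\omega^k$ stays between two positive constants, which proves the claim.

**Claim 4: The run obtained from this chain has $\|y_k\|\asymp\rho(p)^k$, and its set $S$ is flat of order $p$.**

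Lemma 4.1 and (4.1) give $\|y_k\|\asymp\omega^{pk}$ at the switches. Monotonicity and the bounded gaps extend this to all $k$.

Each leg is reset to length $\nu_iw_i$ at bounded intervals, and in between it is multiplied by factors bounded away from $0$. Hence $|P_k|\asymp|Q_k|\asymp w_k$, and $\theta_k\asymp w_k^{p-1}$. In a standard chain, $|P_k|$ and $|Q_k|$ are the first coordinates of the legs. So $\theta_k$ is the difference of their slopes.

Write the lower boundary of $S$ as the graph of a convex function $f$, with $f(0)=0$, and fix a subgradient $v$ of $f$ at $0$. Let $I_k$ be the projection of $[a_k,b_k]$ onto the first axis. We have $S\subset T_1$, and the induction in Lemma 2.3 gives $S_k\subset T_k$. Thus the graph over $I_k$ runs from $a_k$ to $b_k$ inside $T_k$. By convexity, its slopes lie between those of the legs, so
$$0\le f(t)-vt\le\theta_k|t|\qquad(t\in I_k).$$

By Lemma 4.1, there is $c>0$ such that $I_k\supset[-cw_k,cw_k]$ at every switch. For small $t\ne0$, take the last switch $k$ with $|t|\le cw_k$. The bounded gaps give $w_k\lesssim|t|$. Therefore $f(t)-vt=O(|t|^p)$. ∎

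**Remark 4.4.** (Particular orders) Flatness of order $2$ gives the rate $\rho(2)=2^{-4/3}\approx0.397$. It follows from the assumptions of [Pan14, Theorem 4.4 and Corollary 4.5], and it does not require positive curvature. Since monotone functions are differentiable almost everywhere, it holds at almost every boundary point of every planar convex body.

As $p\to\infty$, we have $\rho(p)\le U_p\to0$. So if $S$ is flat of every order at $0$, then $\|y_k\|^{1/k}\to0$.

### 4.2. When $y_0$ is an interior point

The boundary start is adopted in [Pan14] for convenience. It does not affect the asymptotic rates, but it is essential for Corollary 3.3.

**Proposition 4.5.** (Arbitrary starting points) Allow any $s_0\in S$ in Algorithm 2.1.

1. The upper bounds in Theorems 4.2 and 4.3 still hold.
2. Every complete iteration satisfies $\|y_k\|\le6D\,2^{-k/2}$.
3. For every $k$, there is an instance with $0\in\partial S$ and $\|y_k\|\gtrsim D\,2^{-k/2}$.

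*Proof.* Suppose $s_0\in\operatorname{int}\operatorname{conv}(C_j)$ and $y_j\ne0$. As in Lemma 2.2, $y_j$ is shorter than every point of $C_{j-1}$ and differs from $s_j$. It thus lies in the relative interior of an edge of $\operatorname{conv}(C_j)$. The ends of this edge are among $s_1,\dots,s_j$, which lie on $\partial S$. So Remark 2.4 applies at $j$.

(1) It remains to consider a point $s_0\in\operatorname{int}(S)$ that is interior to no $\operatorname{conv}(C_j)$. The run is then also a run on the closed convex hull of all the $s_i$, started on the boundary of that set. Hence $g_k\to0$. A chord with end $s_0$ has $g_k\ge d(s_0,\partial S)$. So eventually both ends lie on $\partial S$, and Remark 2.4 applies again.

(2) The case $k=0$ is clear. Otherwise, let $j\le k$ be the first index with $s_0\in\operatorname{int}\operatorname{conv}(C_j)$, and put $j=k+1$ if there is none. Corollary 3.3, applied to $\operatorname{conv}(C_{j-1})$, gives
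$$\|y_k\|\le\|y_{j-2}\|\le4D\,2^{2-j}.$$
Restarting at $j$ gives $\|y_k\|\le4D\,2^{j-k-1}$, which is trivially true if $j=k+1$. Take the geometric mean of the two bounds.

(3) By monotonicity, it suffices to treat $k=2n$ with $n\ge2$. Let $T_1,\dots,T_n$ be the standard chain given by a slightly damped L-block of length $n-1$. Write $[a,b]$ for the base of $T_n$. Its legs are
$$P=\gamma P_1,\qquad Q=\gamma(\chi P_1+Q_1),\qquad\text{where }\gamma\asymp2^{-n}\text{ and }0\le\chi<3.$$

Let $T_{n+1}$ be the triangle with $b_{n+1}=b$ and legs $(P+Q)/(5\gamma)$ and $Q/(5\gamma)$. Apply an equally damped R-block of length $n-1$ to obtain $T_{n+2},\dots,T_{2n}$. By (3.3), the vertices of $T_{2n}$ are
$$b,\qquad b-\tfrac15Q,\qquad b-\tfrac15(P+Q)-\tfrac{1+\chi}5Q.$$
So $T_{2n}\subset T_n$, and its inradius is $\asymp2^{-n}$. Put the origin at its incenter. Let $S$ be the convex hull of $0$ and all the base vertices, and start at $s_0=a_1$. Then $D\asymp1$.

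The base vertices of $T_{n+1},\dots,T_{2n}$, other than $b$, have the form $b-\xi P-\eta Q$ with $\xi,\eta>0$. In the run that Lemma 3.4(2) gives for $T_1,\dots,T_n$, we have $y_i^TP<0$ and $y_i^TQ\le0$ for $i<n$. The added vertices therefore have a larger value of $y_i^Ts$ than $b$, and they do not alter these iterations. Hence the $n$th chord is $[a,b]$.

Over $T_{n+1}$, the function $y_n^Ts$ is minimized exactly on the leg parallel to $P+Q$. So $s_{n+1}=a_{n+1}$.

A point $b+\xi P+\eta Q$ of $C_n$ has $\xi\le\eta$ by (2.1). It has $\xi\le0$, because $b$ minimizes $y_{n-1}^Ts$ and $y_{n-1}^TQ=0$. Thus $C_{n+1}$ lies in the halfplane $2\xi\le\eta$. The base of $T_{n+1}$ lies on the line $2\xi=\eta$, and its interior has $2\xi>\eta$.

The legs of $T_{n+1}$ have nonnegative inner product, so its base angles are acute. The perpendicular from $0$ to the line therefore lands inside the base. This base is the next chord.

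Remark 2.4 and Lemma 3.4(1) now show that the run follows $T_{n+2},\dots,T_{2n}$. Hence $\|y_{2n}\|\asymp2^{-n}$. The next minimizer is $0$, so $0\in\partial S$. ∎

## 5. Conclusion

We replaced the rate $1/\sqrt2$ of [Pan14, Theorem 3.6] by the optimal rate $1/2$, and found the exact worst-case residual, relative to the width, at each iteration $k\ge3$. The same description by triangles gives the optimal rate for every order of flatness. It also shows that an interior start can double the number of iterations needed for a given accuracy in the worst case.

Relative to the diameter, the worst-case residual from a boundary start lies between $2^{-k}/6$ and $4\cdot2^{-k}$, and we have not determined that constant. Our arguments depend on Lemma 2.2, which is planar, and we make no claim for $m>2$.
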